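# A short proof of non-asymptotic local convergence of alternating minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of Gao's local complexity bound for two-block alternating minimization (AM) on a $\mu$-strongly convex function with $H$-Lipschitz Hessian. Let $\sigma_1$ be the spectral radius of the linearized iteration. Once an iteration ends with optimality gap at most $\mu^3/(8H^2)$, every later half step multiplies the gap by at most $(1+\sigma_1)/2$. This is Gao's contraction factor, obtained without his two $\sigma_1$-dependent thresholds. His iteration counts follow when the target accuracy and the threshold are at most one; an example shows that some such normalization is necessary. The proof localizes a comparison argument of Both, and consists of one completed square and two Taylor formulas.

## 1 Introduction and background

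We study the problem

$$\min_{z=(u,v)\in\mathbb{R}^{m+n}} f(u,v),$$

where $f$ is twice continuously differentiable and, for some $\mu,H>0$ and all $z,z'$,

$$\nabla^2 f(z)\succeq\mu I,\qquad \|\nabla^2 f(z)-\nabla^2 f(z')\|\le H\|z-z'\|. \tag{1}$$

Write $z^\star$ for the minimizer, and call $f(z)-f(z^\star)$ the *gap* at $z$. Each AM iteration consists of two *half steps*.

**Algorithm 1.** Two-block AM. Given $v^1$, compute for $k=1,2,\dots$

$$u^{k+1}=\arg\min_u f(u,v^k),\qquad v^{k+1}=\arg\min_v f(u^{k+1},v).$$

Global rates for AM are well known [BT13, Bot19]. Let $T^G$ be any global complexity bound for the run: for each $\delta>0$, the gap is at most $\delta$ after some number $k$ of iterations with $1\le k\le T^G(\delta)$. Near $z^\star$, the speed of AM is determined by

$$A:=\nabla^2 f(z^\star)=\begin{pmatrix}P&R\\R^\top&Q\end{pmatrix},\qquad \sigma_1:=\|P^{-1/2}RQ^{-1}R^\top P^{-1/2}\|=\|P^{-1/2}RQ^{-1/2}\|^2.$$

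**Remark 1.** The last expression shows that exchanging the blocks leaves $\sigma_1$ unchanged. Also $\sigma_1<1$, because $A\succ0$ gives $P-RQ^{-1}R^\top\succ0$.

For $f$ that is in addition $L$-smooth, Gao [Gao26, Theorem 1] states that the gap is at most $\varepsilon$ after

$$\left\lceil T^G(\delta)+\frac{c}{1-\sigma_1}\log\frac1\varepsilon\right\rceil \tag{2}$$

iterations, where $c=2$ and

$$\delta=\min\left\{\sqrt{\tfrac{1-\sigma_1}{2}}\,\tfrac{\mu^3}{H^2},\ \sqrt[3]{\tfrac{(1-\sigma_1)^2}{16}\tfrac{3\mu^3}{8H^2}},\ \tfrac{\mu^3}{8H^2}\right\}.$$

His restatement [Gao26, Theorem 2] has $c=1$ and a slightly different first entry in the minimum. We treat both versions at once, using only $\delta\le\mu^3/(8H^2)$.

Gao's proof, the only one I know for this general statement, solves AM on the quadratic Taylor model and transfers the result to $f$. The transfer uses error bounds for values, gradients and Hessians, a three-term splitting of the new gap, and a line-search argument that keeps a preconditioned gradient step inside a sublevel set. The first two thresholds are there to absorb the resulting errors.

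The proof below never runs AM on a model, so it needs no transfer. It has two steps.

1. **Move the active block toward its optimal value.** A half step does at least as well as the trial point $(u-\theta(u-u^\star),v)$. For $\theta\in[0,1]$, this point is no farther from $z^\star$ than $z$ is, so (1) controls the Hessian along the move.
2. **Cancel the second-order term.** To first order, the move gains $\theta$ times the sum of the gap and a Bregman divergence. For a suitable $\theta$, the Bregman part pays for the whole second-order term.

The trial point and this cancellation come from Both [Bot19, proof of Theorem 4.1], who works with global convexity and smoothness constants in arbitrary norms. For quadratics, he obtains the factor $\sigma_1$ per half step from the Schur complement bound used below [Bot19, Section 4.2]. Turning (1) into a multiplicative comparison of Hessians is also standard; see [KSJ18]. What this note adds is the localization of Both's argument to two segments, with the curvature averaged along one of them. The averaging gives exactly Gao's factor $(1+\sigma_1)/2$ at the threshold $\mu^3/(8H^2)$. No result from these papers is assumed.

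For the Sinkhorn–Knopp iteration, an instance of AM, He [He26] proves a global spectral bound with a potential specific to matrix scaling. That paper also describes an earlier non-asymptotic local analysis of this iteration (its reference GQYU26), which I have not consulted.

**Theorem 1.** *Assume (1), and let $0<\delta\le\mu^3/(8H^2)$. For every $\varepsilon>0$, the gap is at most $\varepsilon$ after*

$$K_\varepsilon=\left\lceil T^G(\delta)+\frac{1}{1-\sigma_1}\log_+\frac{\delta}{\varepsilon}\right\rceil$$

*iterations, where $\log_+=\max\{\log,0\}$. In particular, for $\varepsilon\le1$, the count (2) suffices with $c=1$ if $\delta\le1$, and with $c=2$ if $\delta\varepsilon\le1$.*

**Remark 2.** Writing $\log(1/\varepsilon)$ for $\log(\delta/\varepsilon)$, as in (2), presupposes a normalization such as $\delta\le1$. Without one, (2) can fail. For $f=\frac12(u^2-uv+v^2)$ we have $\sigma_1=\frac14$, and the gap after $k$ iterations is $\frac32\,16^{-k}(v^1)^2$. Every $H>0$ is admissible, and Gao's threshold tends to infinity as $H\to0$. Thus, for any $v^1$, a small enough $H$ permits $T^G(\delta)=1$. The count (2) is then independent of $v^1$, so it is too small when $|v^1|$ is large. The bound $K_\varepsilon$ needs no normalization.

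## 2 Local convergence analysis by direct comparison

From now on we assume (1) and translate so that $z^\star=0$ and $f(z^\star)=0$. The gap is then $f(z)$. Write $\|x\|_M^2=\langle x,Mx\rangle$, and define the Bregman divergence

$$B(z):=\langle\nabla f(z),z\rangle-f(z)=\int_0^1 s\,\langle z,\nabla^2 f(sz)z\rangle\,\mathrm{d}s.$$

The equality is Taylor's formula for $f(0)=0$, expanded at $z$.

**Lemma 1.** *If $z=(u,v)$ and $\eta\ge H\|z\|/\mu$, then*

$$(1-\sigma_1)\|u\|_P^2\le\|z\|_A^2\le2\left(1+\tfrac23\eta\right)B(z).$$

*Proof.* Since $RQ^{-1}R^\top\preceq\sigma_1P$, completing the square gives

$$\|z\|_A^2=\|u\|_{P-RQ^{-1}R^\top}^2+\|v+Q^{-1}R^\top u\|_Q^2\ge(1-\sigma_1)\|u\|_P^2.$$

Next, insert $\nabla^2f(sz)\succeq\mu I$ and $\nabla^2f(sz)\succeq A-s\eta\mu I$ into the integral for $B(z)$. The first gives $\mu\|z\|^2\le2B(z)$, and the second then gives

$$\|z\|_A^2\le2B(z)+\tfrac23\eta\mu\|z\|^2\le2\left(1+\tfrac23\eta\right)B(z).\qquad\square$$

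One more Taylor bound, written out in Appendix A, turns this into a contraction.

**Lemma 2.** *Let $z=(u,v)$ satisfy $\nabla_vf(z)=0$, and let $\eta\ge H\|z\|/\mu$. Then*

$$\min_{u'}f(u',v)\le(1-\theta)f(z),\qquad\text{where}\quad\theta:=\frac{1-\sigma_1}{(1+\eta)(1+\frac23\eta)}.$$

*The same holds with the blocks exchanged.*

*Proof of Theorem 1.* After some number $k_0$ of iterations with $1\le k_0\le T^G(\delta)$, the gap is at most $\delta$, and it never increases. Each later half step therefore starts at a point $z$ with

$$\tfrac\mu2\|z\|^2\le f(z)\le\tfrac{\mu^3}{8H^2},\qquad\text{so that}\qquad H\|z\|/\mu\le\tfrac12.$$

At that point the gradient vanishes in the block just minimized. Lemma 2 applies with $\eta=\frac12$, for which $\theta=\frac{1-\sigma_1}{2}$. After $j$ further iterations, the gap is at most

$$\left(1-\tfrac{1-\sigma_1}{2}\right)^{2j}\delta\le e^{-(1-\sigma_1)j}\delta.$$

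This is at most $\varepsilon$ for $j=\lceil\log_+(\delta/\varepsilon)/(1-\sigma_1)\rceil$, and $k_0+j\le K_\varepsilon$. Finally, $\log_+(\delta/\varepsilon)\le c\log(1/\varepsilon)$ whenever $\varepsilon\le1$ and $\delta\varepsilon^{c-1}\le1$, which gives the claims about (2). $\square$

**Remark 3.** Lemma 2 does not require $z$ to be near the minimizer. Put $\delta_0=\mu^3/(8H^2)$. By strong convexity, $\eta=\frac12\sqrt{f(z)/\delta_0}$ is always admissible. This has two consequences, neither of which is needed above.

- *The sharp asymptotic factor is retained.* Since $\theta\ge(1-\sigma_1)(1-\frac53\eta)$, the half-step factor is at most $\sigma_1+\frac56(1-\sigma_1)\sqrt{f(z)/\delta_0}$, which tends to $\sigma_1$ as the gap tends to zero.
- *A finite $T^G$ exists without $L$-smoothness.* While $f(z)\ge\delta_0$, we have $\eta\ge\frac12$, and hence $(1+\eta)(1+\frac23\eta)\le8\eta^2=2f(z)/\delta_0$. Each such half step lowers the gap by at least $(1-\sigma_1)\delta_0/2$. If $\Delta_1$ is the gap after the first iteration, we may therefore take $T^G(\delta_0)=1+\lceil\Delta_1/((1-\sigma_1)\delta_0)\rceil$. The local contraction covers all smaller accuracies.

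## A Proof of Lemma 2

*Proof.* Since $0<\theta\le1$, every point on the segment from $z$ to $((1-\theta)u,v)$ has norm at most $\|z\|$. On this segment, (1) gives $\nabla^2_{uu}f\preceq P+\eta\mu I\preceq(1+\eta)P$. Since $\nabla_vf(z)=0$, we also have $\langle\nabla_uf(z),u\rangle=f(z)+B(z)$. Hence

$$\begin{aligned}
f((1-\theta)u,v)&\le f(z)-\theta\,[f(z)+B(z)]+\tfrac{\theta^2}{2}(1+\eta)\|u\|_P^2&&\text{(Taylor's formula)}\\
&\le f(z)-\theta\,[f(z)+B(z)]+\theta B(z)&&\text{(Lemma 1 and the choice of }\theta)\\
&=(1-\theta)f(z).
\end{aligned}$$

By Remark 1, the same argument applies to the other block. $\square$
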